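# Doubly Robust Indirect Treatment Comparisons with Unknown Calibration Functions in Networks of Single-arm Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration estimators for networks of single-arm trials are doubly robust relative to covariate functions that the analyst specifies. We ask whether these functions need to be known. Consider $K$ trials of comparable size $n$, with $N=Kn$ patients, bounded outcomes, $d$ covariate strata, exchangeability and positivity. Suppose that either the outcome regressions or the log density ratios between sites lie in an unknown $p$-dimensional space, with no model for the other. We propose spectral augmented calibration, a sequence of convex programs on the pooled stratum tables that uses neither $p$ nor knowledge of which model holds. For any union $\mathcal I$ of trial populations with $n|\mathcal I|\ge d$, its absolute error, averaged over treatment pairs, is $O\{n^{-1/2}+p(K+d)\log N/N\}$. This rate is minimax up to a factor $N^{o(1)}$ for $K\ge3$ and $2\le p\le\min(K,d)$. If the second term is negligible, $K$ grows and outcome variances are bounded below, Wald intervals for the overall population are asymptotically valid for all but a vanishing fraction of pairs. In contrast, when $d\ge n^{1+\theta}$ for a fixed $\theta>0$, averages of bounded two-site estimators are not uniformly consistent, however many trials there are. Averaging over treatment pairs cannot be avoided in that regime.

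## 1 Introduction

Single-arm trials are often the only evidence on a new therapy, and comparing them requires adjustment for differences between their patients. Zhu et al. (2025) study a network in which each of $K$ sites tests its own treatment. Their distributed augmented calibration weighting (DAC) estimator compares any two treatments in any union of the trial populations. Its parametric version is consistent if the outcome regressions are linear in a vector $g(X)$, or if the log density ratios between sites are linear in a vector $a(X)$. The analyst supplies both vectors.

In this construction the same $g$ and $a$ serve every trial, yet each term of the estimator uses data from only two sites. One trial may be far too small to learn which functions of the covariates matter, while the network is large enough. This raises a question: *does double robustness survive when nobody knows the calibration functions?*

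We make two contributions, for bounded outcomes, $d$ covariate strata and trials of comparable size $n$ that satisfy exchangeability and positivity.

First, we show that the answer is yes on average over treatment pairs. It is enough that $p$-dimensional calibration functions *exist* for one of the two models. In targets with at least $d$ patients, our estimator has error of order

$$n^{-1/2}+\frac{p(K+d)\log N}{N},\qquad N=Kn .$$

The cost of not knowing the functions is therefore shared by the whole network. For example, take $K=n$, $d=n^{5/4}$ and $p$ fixed. Each trial sees a vanishing fraction of the strata, but the average comparison in the overall population has error $O(n^{-1/2})$. We also give confidence intervals for that population, and an extension to continuous covariates.

Second, we determine the limits of this gain. The rate is minimax up to a subpolynomial factor, even if both models hold. In the example, no average of bounded two-site estimators is uniformly consistent, so trials of other treatments are needed for the comparison. No estimator can guarantee the gain for a pair named in advance.

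### 1.1 Related Work

Entropy balancing (Hainmueller, 2012) underlies matching-adjusted indirect comparison (Signorovitch et al., 2010), and it is doubly robust for a given basis (Zhao and Percival, 2016). Without a model, Zeng et al. (2024) show that the minimax error for two arms and $d$ strata is $n^{-1/2}+d/n$ up to logarithms, when $d\lesssim n\log n$. Our rate takes this form at $p=K\le d$. Kramer et al. (2026) study many treatments under sparsity, with black-box nuisance estimators.

The closest method is the double calibration of Liu et al. (2023), which builds on Athey et al. (2018) and Wang and Shah (2024). It is root-$n$ consistent when either nuisance function is sparse in a *known* dictionary and the other is arbitrary. We borrow its order of operations: fit pilots, calibrate the outcome model on an auxiliary sample, then calibrate the weights. Here there is no dictionary, and the functions to be learned may have more free values than any trial has patients.

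The closest low-rank result is that of Abadie et al. (2024), who give doubly robust inference in causal latent factor models. Their bound holds for each fixed outcome and involves the product of two estimation errors. When only one of our models holds, a product bound gives order $\{p(K+d)\log N/N\}^{1/2}$, which always exceeds $n^{-1/2}$. We obtain the square of this quantity under either model, with no condition on singular values.

Choosing weights through a spectral norm appears in Wang et al. (2021) for matrix completion and in Armstrong et al. (2022) for panel regression. Both assume low-rank structure in the outcomes. Our pilot analysis follows Koltchinskii et al. (2011) and Klopp (2014), with the calibration loss of Tan (2020). Our lower bound uses moment matching, as in Wu and Yang (2016) and Zeng et al. (2024).

### 1.2 Overview of the Paper

Section 2 gives the setting. Sections 3 and 4 describe the estimator and its confidence intervals. Section 5 states the results, and Section 6 discusses their limitations. All proofs are in the Supplementary Material (SM), which follows Section 6.

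## 2 Preliminaries

We observe $N$ independent copies of $(D,X,Y)\sim P$. Here $D\in[K]=\{1,\dots,K\}$ is both the site and the treatment, $X\in[d]$ is the covariate stratum, and $Y\in[0,1]$. Put $n=N/K\ge1$ and

$$f_x=P(X=x),\qquad e_k(x)=P(D=k\mid X=x),\qquad m_k(x)=E(Y\mid D=k,X=x).$$

All of these are unknown, and $f$ is unrestricted.

**Assumption 1** (Consistency and exchangeability). $Y=Y(D)$, and the potential outcomes $Y(1),\dots,Y(K)$ are independent of $D$ given $X$.

**Assumption 2** (Positivity). For a known $\varepsilon\in(0,1/2]$, the weight $W(k,x)=1/\{Ke_k(x)\}$ lies in $[\varepsilon,1/\varepsilon]$ for all $k,x$.

Up to constants, Assumption 2 combines the positivity condition of Zhu et al. (2025) with comparable site sizes. For a nonempty $\mathcal I\subseteq[K]$, write $N_{\mathcal I}=n|\mathcal I|$. The estimands are

$$\mu_{k\mid\mathcal I}=E\{Y(k)\mid D\in\mathcal I\}=E\{m_k(X)\mid D\in\mathcal I\},\qquad \tau_{(k,k')\mid\mathcal I}=\mu_{k'\mid\mathcal I}-\mu_{k\mid\mathcal I}.$$

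We assess a table of comparisons by its average error

$$\mathcal R_{\mathcal I}(\hat\tau)=\frac1{K(K-1)}\sum_{k\ne k'}E\bigl|\hat\tau_{(k,k')\mid\mathcal I}-\tau_{(k,k')\mid\mathcal I}\bigr| .$$

The two working models are those of DAC, with the basis left unspecified.

- **Model O$(p)$.** There exists $g:[d]\to\mathbb R^p$ such that $m_k(x)=\beta_k^Tg(x)$ for all $k$.
- **Model W$(p)$.** There exists $a:[d]\to\mathbb R^p$ such that $e_j(x)/e_k(x)=\exp\{\gamma_{jk}^Ta(x)\}$ for all $j,k$.

Regard $M(k,x)=m_k(x)$ and $\Theta(k,x)=\log W(k,x)$ as $K\times d$ matrices. They lie in the boxes $\mathcal A_m=[0,1]^{K\times d}$ and $\mathcal A_w=[\log\varepsilon,-\log\varepsilon]^{K\times d}$. Model O$(p)$ gives $\operatorname{rank}M\le p$. Model W$(p)$ gives $\operatorname{rank}\Theta\le p+1$, because $\Theta(k,x)=\Theta(1,x)+\gamma_{1k}^Ta(x)$.

To allow both models to hold only approximately, set $\delta^2=(K+d)\log N/N$. For $A^*\in\{M,\Theta\}$ with box $\mathcal A$, define

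$$b(A^*)=\min_{A\in\mathcal A}\bigl\{(1+\operatorname{rank}A)\,\delta^2+E|A(D,X)-A^*(D,X)|\bigr\},\qquad b=\min\{b(M),b(\Theta)\}.\tag{1}$$

Then $b\ge\delta^2$ always, and $b\le(p+2)\delta^2$ under either model.

## 3 Spectral Augmented Calibration Method

Assume for simplicity that 4 divides $N$, and split the sample into folds $0,1,2,3$ of size $N_0=N/4$. Let $P_\ell$ be the empirical measure of fold $\ell$. We identify a matrix $A$ with the variable $A(D,X)$, and products such as $AB$ are entrywise. Put

$$q_x=P_0(X=x)+\log N/N .$$

Let $\bar P$, $\bar P_\ell$ and $Q$ be the measures on $[K]\times[d]$ with masses $f_x/K$, $P_\ell(X=x)/K$ and $q_x/K$. For a variable $h$, let $hP_\ell$ be the signed measure with masses $P_\ell\{hI(D=k,X=x)\}$, and define $hP$, $h\bar P$ and $hQ$ likewise. In this notation $WP=\bar P$.

For a matrix $A$ and a signed measure $\nu$, define

- $\|A\|_*$ as the nuclear norm of the matrix $\bigl(A(k,x)\sqrt{q_x/K}\bigr)$;
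- $\|\nu\|_{\rm op}$ as the spectral norm of the matrix $\bigl(\nu(k,x)\sqrt{K/q_x}\bigr)$.

These norms are dual, so

$$|\nu(A)|\le\|\nu\|_{\rm op}\|A\|_* .\tag{2}$$

Fix a sufficiently large constant $\kappa$, depending only on $\varepsilon$, and let $\lambda=\kappa\delta$.

**Algorithm 1** (Spectral augmented calibration, SAC).

1. *Pilots.* On fold 1, compute
$$M^0\in\arg\min_{A\in\mathcal A_m}\{P_1(Y-A)^2+\lambda\|A\|_*\},\qquad \Theta^0\in\arg\min_{A\in\mathcal A_w}\{P_1e^A-\bar P_1A+\lambda\|A\|_*\},$$
and set $W^0=\exp(\Theta^0)$ entrywise.

2. *Outcome calibration.* Let the matrix $\Gamma$ minimize $Q\Gamma^2$ subject to
$$\max|\Gamma|\le\kappa,\qquad\|\Gamma Q-W^0(Y-M^0)P_2\|_{\rm op}\le\lambda .$$
Set $\hat M=M^0+\Gamma$.

3. *Weight calibration.* Give the patients of fold 3 the weights $\hat w_i\in[\varepsilon/2,2/\varepsilon]$ that minimize $P_3\{w\log(w/W^0)-w\}$ subject to
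$$\|wP_3-\bar P_3\|_{\rm op}\le\lambda .$$

If a program is infeasible, take $\Gamma=0$ or $\hat w=W^0$, respectively.

For a function $t$ on strata, define the augmented weighting statistic

$$T_k(t;A,w)=P_3\bigl[t(X)A(k,X)+K\,I(D=k)\,t(X)\,w\,\{Y-A(k,X)\}\bigr].$$

Let $\hat t_{\mathcal I}(x)$ be $K/|\mathcal I|$ times the fraction of fold-0 patients in stratum $x$ who belong to sites in $\mathcal I$. Set it to 1 if there are no such patients in the stratum at any site. The SAC estimators are

$$\hat\mu_{k\mid\mathcal I}=\frac{T_k(\hat t_{\mathcal I};\hat M,\hat w)}{\max(P_0\hat t_{\mathcal I},\varepsilon)},\qquad\hat\tau_{(k,k')\mid\mathcal I}=\hat\mu_{k'\mid\mathcal I}-\hat\mu_{k\mid\mathcal I}.$$

One run of Algorithm 1 serves every target. For the overall population, $\hat t_{[K]}\equiv1$ and $\hat\mu_{k\mid[K]}=T_k(1;\hat M,\hat w)$.

For small targets we also use a regression estimator. Let $\tilde\mu_{k\mid\mathcal I}$ be the mean of $\hat M(k,X_i)$ over the fold-3 patients at sites in $\mathcal I$, or $1/2$ if there are none. Let $\tilde\tau$ denote its contrasts.

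*Remark 1.* The constraint in Step 3 says that, for **every** function $g$ on the strata,

$$\frac1K\sum_{k}\Bigl[KP_3\{I(D=k)\hat w\,g(X)\}-P_3\,g(X)\Bigr]^2\le\lambda^2\sum_xq_xg(x)^2 .$$

DAC balances a few chosen functions at every site. SAC approximately balances every function at most sites. This remains possible when each trial misses most strata, because different trials may be unbalanced in different directions.

## 4 Doubly Robust Inference

The bias-reduced equations of Vermeulen and Vansteelandt (2015), which DAC adapts, make the estimator insensitive to errors in the coefficients of a known basis. Steps 2 and 3 play this role for all low-rank errors at once, through (2). Step 3 controls the error of the outcome pilot, and Step 2 controls the error of the weight pilot. Each step changes its own pilot very little when that pilot is already accurate, so the two corrections do not interfere.

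Consequently one variance formula serves under either model. For the overall population, put

$$\hat V_k=\frac{K^2}{N_0}\,P_3\bigl\{I(D=k)\,\hat w^2\,(Y-\hat M)^2\bigr\},$$

and use the interval $\hat\tau_{(k,k')\mid[K]}\pm z_{1-\alpha/2}(\hat V_k+\hat V_{k'})^{1/2}$.

## 5 Asymptotic Properties

Assumptions 1 and 2 are in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\varepsilon$ and the fixed choice of $\kappa$.

**Theorem 1** (Double robustness with unknown functions). *For every nonempty $\mathcal I\subseteq[K]$,*

$$\mathcal R_{\mathcal I}(\hat\tau)\le C\Bigl\{n^{-1/2}+\Bigl(\frac d{nN_{\mathcal I}}\Bigr)^{1/2}+b\Bigr\},\qquad\mathcal R_{\mathcal I}(\tilde\tau)\le Cb^{1/2}.$$

*In particular, if Model O$(p)$ or Model W$(p)$ holds and $N_{\mathcal I}\ge d$, then*

$$\mathcal R_{\mathcal I}(\hat\tau)\le C\Bigl\{n^{-1/2}+\frac{p(K+d)\log N}N\Bigr\}.$$

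Under either model, the second estimator is consistent in average error for every target, even a single trial population, once $p(K+d)\log N/N\to0$.

**Theorem 2** (Doubly robust inference). *Suppose that $K\to\infty$, $\sqrt n\,b\to0$, and $\operatorname{Var}(Y\mid D,X)$ is bounded below by a positive constant. Then, with $\Phi$ the standard normal distribution function,*

$$\frac1{K(K-1)}\sum_{k\ne k'}\ \sup_{y}\Bigl|\Pr\Bigl\{\frac{\hat\tau_{(k,k')\mid[K]}-\tau_{(k,k')\mid[K]}}{(\hat V_k+\hat V_{k'})^{1/2}}\le y\Bigr\}-\Phi(y)\Bigr|\to0 .$$

The next result shows that the rate in Theorem 1 cannot be improved by a power of $N$ when $N_{\mathcal I}\ge d$. Let $\mathcal P_p$ be the set of laws that satisfy Assumption 2 and *both* Models O$(p)$ and W$(p)$.

**Theorem 3** (Minimax lower bound). *Let $K\ge3$ and $2\le p\le\min(K,d)$. For every nonempty $\mathcal I$ and every estimator $\check\tau$ based on the pooled data,*

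$$\sup_{P\in\mathcal P_p}\mathcal R_{\mathcal I}(\check\tau)\ge c\Bigl[n^{-1/2}+e^{-C\sqrt{\log d}}\min\Bigl\{1,\frac{p(K+d)}N\Bigr\}\Bigr].$$

Thus, up to subpolynomial factors, assuming both models is no better than assuming that one of them holds without knowing which.

Let $\mathcal S_j$ be the sample at site $j$ and $n_j$ its size. Call an estimator *pairwise* if it takes contrasts of

$$\check\mu_k=\sum_j\frac{n_j}N\,h_{kj}(\mathcal S_k,\mathcal S_j),\qquad 0\le h_{kj}\le1 .$$

For the overall population, DAC has this form with any prespecified calibration functions and any locally fitted outcome models, once its two-site terms are truncated to $[0,1]$. For entropy balancing, no truncation is needed.

**Proposition 1.** *Let $n\to\infty$ and $d\ge n^{1+\theta}$ for a fixed $\theta>0$. Let $K\ge3$ vary arbitrarily, and take $\mathcal I=[K]$.*

*(a) For any prespecified pair $k\ne k'$ and any estimator, $\sup_{\mathcal P_2}E|\check\tau_{(k,k')\mid[K]}-\tau_{(k,k')\mid[K]}|$ stays bounded away from zero.*

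*(b) For any pairwise estimator, $\sup_{\mathcal P_2}\mathcal R_{[K]}(\check\tau)$ stays bounded away from zero.*

Part (a) explains why the loss is an average: one trial may depend on a function that no other trial uses. Part (b), with Theorem 1, shows that the remaining trials carry information that two-site calibration cannot extract.

The approximation term in (1) also covers continuous covariates.

**Corollary 1.** *Let $X$ have any distribution on $[0,1]^{d_0}$, let $\alpha\in(0,1]$, and let $p\log N\le N$. Suppose that one of the following holds, with $g$ or $a$ now defined on $[0,1]^{d_0}$:*

- *Model O$(p)$, with every $m_k$ being $\alpha$-Hölder with constant $H$;*
- *Model W$(p)$, with every $\Theta(k,\cdot)$ being $\alpha$-Hölder with constant $H$.*

*Apply SAC to a partition into $d=\lceil\{N/(p\log N)\}^{1/(d_0+\alpha)}\rceil^{d_0}$ congruent cubes. Then, with $C$ also depending on $H$, $\alpha$ and $d_0$,*

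$$\mathcal R_{[K]}(\hat\tau)\le C\Bigl\{n^{-1/2}+\frac{p\log N}n+\Bigl(\frac{p\log N}N\Bigr)^{\alpha/(\alpha+d_0)}\Bigr\}.$$

For fixed $p$ and $K\asymp n^{\zeta}$ with $\zeta>(d_0-\alpha)/(2\alpha)$, the error is $O(n^{-1/2})$. The other nuisance function needs no smoothness. We do not claim that this continuous rate is optimal.

## 6 Conclusion

In a large network of single-arm trials, double robustness for the average comparison requires only that suitable calibration functions exist. For targets with at least $d$ patients, the price of not knowing them is the number of free parameters divided by the size of the whole network, up to subpolynomial factors.

Three limitations remain. First, the gap between Theorems 1 and 3 is not closed, and the optimal rate for $N_{\mathcal I}<d$ is not determined. Second, SAC uses counts and outcome sums by site, fold and stratum. When $d>n$ these are close to individual records, so we claim neither the privacy nor the two communication rounds of DAC. Third, the constant $\kappa$ is not optimized, and we have not studied numerical performance.

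## Supplementary Material

### S1 Concentration and the Pilots

Sections S1 and S2 assume $\delta\le1$, so that $K+d\le N$. The constants in Lemma 1 do not depend on $\kappa$. By Assumption 2, $P$ and $\bar P$ agree within a factor $1/\varepsilon$ on $[K]\times[d]$.

**Lemma 1.** *(a) With probability at least $1-N^{-5}$, fold 0 satisfies, for all $x$,*

$$f_x\le Cq_x,\qquad q_x\le C(f_x+\log N/N),\qquad\sum_x(q_x-f_x)^2/q_x\le C\delta^2 .$$

*(b) Condition on such a fold 0 and on the folds preceding fold $\ell\ge1$. Let $h$ be a fixed function of an observation and of an independent random sign, with $|h|\le H$. Then $\|hP_\ell-hP\|_{\rm op}\le CH\delta$ with probability at least $1-N^{-5}$. Moreover, $\|\bar P_\ell-\bar P\|_{\rm op}\le\|P_\ell-P\|_{\rm op}$.*

*Proof.* Put $l=\log N/N$. Bernstein's inequality and a union bound give $|q_x-f_x|\le C\{(f_xl)^{1/2}+l\}$ for all $x$. Since $q_x\ge l$, the first two claims follow. Hence $(q_x-f_x)^2\le Cq_xl$, which gives the third.

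For (b), we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $S_i$ be independent centered $K\times d$ matrices with norm at most $B$. Suppose that $\sum ES_iS_i^T$ and $\sum ES_i^TS_i$ have norm at most $v$. Then

$$\Pr\bigl(\|\textstyle\sum S_i\|\ge y\bigr)\le(K+d)\exp\{-y^2/(2v+2By/3)\}.$$

Before centering, our $i$th summand has the single nonzero entry $N_0^{-1}h_i(K/q_{X_i})^{1/2}$. Thus $B\le CH\{K/(N\log N)\}^{1/2}$. The two uncentered second-moment matrices are diagonal, with entries at most

$$\frac{H^2}{N_0}\sum_x\frac{Kf_xe_k(x)}{q_x}\le\frac{CH^2d}N\qquad\text{and}\qquad\frac{H^2}{N_0}\frac{Kf_x}{q_x}\le\frac{CH^2K}N .$$

Take $y=CH\delta$. Finally, $\bar P_\ell-\bar P$ is obtained from $P_\ell-P$ by averaging the rows, which is an orthogonal projection. ∎

On the event in (a), $Q$ has total mass at most 2 and $P\le CQ$. For matrices with entries bounded by a constant,

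$$QA^2\le C\,PA^2+C\delta^2 .\tag{3}$$

**Lemma 2.** *Let $(A^*,A^0)$ be $(M,M^0)$ or $(\Theta,\Theta^0)$, and let $A^\circ$ attain the minimum in (1). Conditionally on any fold 0 satisfying Lemma 1(a),*

$$E\bigl\{Q(A^0-A^*)^2+\lambda\|A^0-A^\circ\|_*\bigr\}\le C\,b(A^*).$$

*Proof.* Each pilot minimizes $P_1L_A+\lambda\|A\|_*$, where $L_A=(Y-A)^2$ or $L_A=e^{A(D,X)}-K^{-1}\sum_kA(k,X)$. The excess risk $\mathcal E(A)=P(L_A-L_{A^*})$ equals

$$P(A-M)^2\qquad\text{or}\qquad\bar P\{e^{A-\Theta}-1-(A-\Theta)\}.$$

On the box, it lies between constant multiples of $P(A-A^*)^2$. In particular, $\mathcal E(A^\circ)\le Cb(A^*)$. Define

$$\Omega=\sup_{A\in\mathcal A}\bigl\{(P-P_1)(L_A-L_{A^\circ})-\tfrac\lambda2\|A-A^\circ\|_*\bigr\}\ge0 .$$

The terms $(Y-A)^2$ and $e^A$ are $\varepsilon^{-1}$-Lipschitz in $A(D,X)$. We symmetrize them with independent signs $\sigma_i$ and apply the contraction inequality with an offset (Meir and Zhang, 2003, Lemma 5). It states that $E\sup_A\{B(A)+\sum\sigma_i\phi_i(A)\}$ does not decrease when each $\phi_i$ is replaced by a function whose increments are at least as large in absolute value. The linear term of the second loss is bounded directly by (2). This gives

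$$E\Omega\le E\Bigl[\bigl\{(2\varepsilon^{-1}\|\sigma P_1\|_{\rm op}-\lambda/4)_++(\|\bar P_1-\bar P\|_{\rm op}-\lambda/4)_+\bigr\}\sup_{A\in\mathcal A}\|A-A^\circ\|_*\Bigr].$$

For large $\kappa$, Lemma 1(b) shows that the integrand vanishes outside an event of probability $2N^{-5}$. It is always at most $CN^2$. Hence $E\Omega\le C\delta^2$.

Let $\Delta=A^0-A^\circ$ and $r=\operatorname{rank}A^\circ$. Work with the rescaled matrices that define $\|\cdot\|_*$. Split $\Delta$ into the part whose row and column spaces are orthogonal to those of $A^\circ$, and a remainder. The remainder has rank at most $2r$ and squared Frobenius norm at most $Q\Delta^2$. Therefore

$$\|A^0\|_*-\|A^\circ\|_*\ge\|\Delta\|_*-2(2r\,Q\Delta^2)^{1/2}.$$

Optimality of $A^0$ now gives

$$\mathcal E(A^0)+\tfrac\lambda2\|\Delta\|_*\le\mathcal E(A^\circ)+\Omega+2\lambda(2r\,Q\Delta^2)^{1/2}.$$

By (3), $Q\Delta^2\le C\{\mathcal E(A^0)+\mathcal E(A^\circ)+\delta^2\}$. The last term of the display is thus at most $\frac12\mathcal E(A^0)+Cb(A^*)$. Take expectations and use (3) once more. ∎

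### S2 The Two Calibration Steps

Define the matrices $R,\rho,z$ and the variable $\xi$ by

$$R=M-M^0,\qquad\rho=\frac{W^0}W\,\frac fq,\qquad z=R\rho-\Gamma,\qquad\xi=Y-M+z .$$

They are bounded on the event of Lemma 1(a), and

$$W^0(Y-M^0)P=R\rho\,Q,\qquad W\xi P=z\bar P,\qquad Y-\hat M=\xi+R(1-\rho).\tag{4}$$

Let $\mathcal G$ be the event that Lemma 1(a) holds and that Lemma 1(b) holds for $h=W^0(Y-M^0)$ on fold 2 and for $h=1$, $W$ and $W\xi$ on fold 3. Then $\Pr(\mathcal G^c)\le5N^{-5}$. For large $\kappa$, on $\mathcal G$,

$$\max|R\rho|\le\frac\kappa2,\qquad\|R\rho\,Q-W^0(Y-M^0)P_2\|_{\rm op}\le\frac\lambda2,\qquad\|WP_3-\bar P_3\|_{\rm op}\le\frac\lambda2 .\tag{5}$$

Both calibration programs are thus feasible with room to spare. The next lemma uses this room to bound the corrections in the dual norm.

**Lemma 3.** *The following hold on $\mathcal G$.*

*(a) $\|z\bar P\|_{\rm op}\le C\lambda$ and $Q\Gamma^2\le CQR^2$. Moreover, $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1,\Gamma_2$ depend only on folds 0–2 and*

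$$\lambda\|\Gamma_1\|_*+Q|\Gamma_2|\le CQR^2 .$$

*(b) Let $u=\log(\hat w/W^0)$. Then $P_3u^2\le CP_3(\Theta^0-\Theta)^2$. For every vector $h$ indexed by fold 3 with $\max|h|\le H$ and $\|hP_3\|_{\rm op}\le H\lambda$,*

$$|P_3(uh)|\le CH\,P_3(\Theta^0-\Theta)^2 .$$

*Proof.* (a) By (5), $R\rho$ is feasible in Step 2. Hence $Q\Gamma^2\le Q(R\rho)^2\le CQR^2$ and $\|zQ\|_{\rm op}\le3\lambda/2$. Passing from $zQ$ to $z\bar P$ multiplies the columns by $f_x/q_x\le C$.

More generally, $R\rho+h$ is feasible for all $h$ in the symmetric set

$$\mathcal H=\{h:\max|h|\le\kappa/2,\ \|hQ\|_{\rm op}\le\lambda/2\}.$$

The first-order condition is $Q\{\Gamma(R\rho+h-\Gamma)\}\ge0$. It gives

$$\sup_{h\in\mathcal H}Q(\Gamma h)\le Q\{\Gamma(R\rho-\Gamma)\}\le Q(R\rho)^2/4 .$$

The support function of an intersection of two norm balls is the infimal convolution of their support functions. The left side therefore equals the minimum of $\frac\lambda2\|\Gamma_1\|_*+\frac\kappa2Q|\Gamma_2|$ over decompositions $\Gamma=\Gamma_1+\Gamma_2$.

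(b) By (5), $W\pm h$ is feasible in Step 3 whenever $\max|h|\le\varepsilon/2$ and $\|hP_3\|_{\rm op}\le\lambda/2$. The first-order condition is $P_3\{u(W\pm h-\hat w)\}\ge0$. Since $u(\hat w-W^0)\ge\varepsilon u^2/2$,

$$|P_3(uh)|+\tfrac\varepsilon2P_3u^2\le P_3\{u(W-W^0)\}\le\tfrac\varepsilon4P_3u^2+CP_3(\Theta^0-\Theta)^2 .$$

Take $h=0$ for the first claim, and rescale $h$ for the second. ∎

**Lemma 4.** *For every fixed $t:[d]\to[0,1/\varepsilon]$,*

$$\frac1K\sum_kE\bigl|T_k(t;\hat M,\hat w)-T_k(t;M,\hat w)\bigr|+E\,P(\hat M-M)^2\le Cb(M),\tag{6}$$

$$\frac1K\sum_kE\bigl|T_k(t;\hat M,\hat w)-T_k(t;\hat M,W)\bigr|+E\,P_3(\hat w-W)^2\le Cb(\Theta).\tag{7}$$

*Proof.* The random quantities on the left, averaged over $k$, are always bounded by a constant. The event $\mathcal G^c$ therefore contributes at most $C\delta^2$, and the lemma also holds trivially when $\delta>1$.

Work on $\mathcal G$. Let $s_k$ be the sign of the $k$th difference, and put $\psi(k,x)=s_kt(x)$. Multiplication by $\psi$ rescales rows and columns, so it increases $\|\cdot\|_{\rm op}$ by at most a factor $1/\varepsilon$. This holds for all choices of signs, so their dependence on the data does not matter.

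For (6), the average absolute difference equals $(\bar P_3-\hat wP_3)\{\psi(\hat M-M)\}$. Write

$$\hat M-M=\{(M^0-M^\circ)+\Gamma_1\}+\{(M^\circ-M)+\Gamma_2\}.$$

Apply (2) and the constraint of Step 3 to the first group, and use $\hat w\le2/\varepsilon$ for the second. The resulting bound is

$$C\lambda\bigl(\|M^0-M^\circ\|_*+\|\Gamma_1\|_*\bigr)+C(P_3+\bar P_3)\bigl(|M^\circ-M|+|\Gamma_2|\bigr).$$

Integrate this nonnegative bound over fold 3, then apply Lemmas 3(a) and 2. The same two lemmas bound $P(\hat M-M)^2=P(\Gamma-R)^2$.

For (7), the average absolute difference equals $P_3\{\psi(\hat w-W)(Y-\hat M)\}$. Put

$$v=\log(\hat w/W)=(\Theta^0-\Theta^\circ)+(\Theta^\circ-\Theta)+u .$$

Then $|\hat w-W|\le C|v|$ and $|\hat w-W-Wv|\le Cv^2$. By the last identity in (4), the average is at most

$$|P_3(\psi W\xi\,v)|+CP_3v^2+CP_3(1-\rho)^2 .$$

The second identity in (4), Lemma 3(a) and the definition of $\mathcal G$ give $\|\psi W\xi P_3\|_{\rm op}\le C\lambda$. We treat the three parts of $v$ by (2), by boundedness, and by Lemma 3(b) with $h=\psi W\xi$. This yields

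$$|P_3(\psi W\xi\,v)|\le C\lambda\|\Theta^0-\Theta^\circ\|_*+CP_3|\Theta^\circ-\Theta|+CP_3(\Theta^0-\Theta)^2 .$$

Lemma 3(b) also gives $P_3v^2\le CP_3(\Theta^0-\Theta)^2$, and Lemma 1(a) gives

$$P(1-\rho)^2\le CP(\Theta^0-\Theta)^2+C\delta^2 .\tag{8}$$

Integrating over fold 3 and applying Lemma 2 proves (7). ∎

### S3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $t(x)=K\sum_{j\in\mathcal I}e_j(x)/|\mathcal I|$, which lies in $[\varepsilon,1/\varepsilon]$. Then $\mu_{k\mid\mathcal I}=P(tm_k)/Pt$.

The weights $\hat w$ do not use the outcomes of fold 3. Hence $T_k(t;M,\hat w)$ estimates $P(tm_k)$ with mean squared error at most $C/n$. So does $T_k(t;\hat M,W)$, which is unbiased given folds 0–2. Using whichever of (6) and (7) is smaller,

$$\frac1K\sum_kE\bigl|T_k(t;\hat M,\hat w)-P(tm_k)\bigr|\le C(n^{-1/2}+b).\tag{9}$$

We next replace $t$ by $\hat t=\hat t_{\mathcal I}$. By linearity, $T_k(t;\hat M,\hat w)=\sum_xt(x)c_k(x)$, where

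$$|c_k(x)|\le\bar c_k(x):=C\{P_3(X=x)+KP_3(D=k,X=x)\}.$$

The bound $\bar c_k(x)$ is independent of fold 0, with $E\bar c_k(x)\le Cf_x$ and $E\bar c_k(x)^2\le C(f_x^2+f_x/n)$. The coefficients $c_k(x)$ depend on fold 0 only through its covariates.

Condition on those covariates and on folds 1–3, and let $N_x$ be the fold-0 count in stratum $x$. For $N_x\ge1$, the errors $\hat t(x)-t(x)$ are independent and centered, with variance at most $CK/(|\mathcal I|N_x)$. Also $E\{I(N_x\ge1)/N_x\}\le2/(N_0f_x)$ when $f_x>0$. The nonempty strata therefore contribute to $T_k(\hat t;\hat M,\hat w)-T_k(t;\hat M,\hat w)$ a term with second moment at most

$$\frac C{N_{\mathcal I}}\sum_x\Bigl(f_x+\frac1n\Bigr)=\frac C{N_{\mathcal I}}\Bigl(1+\frac dn\Bigr).$$

The empty strata contribute at most $C\sum_xf_x(1-f_x)^{N_0}\le Cd/N\le Cb$ in expected absolute value.

Finally, $P_0\hat t=KP_0(D\in\mathcal I)/|\mathcal I|$ has mean $Pt\ge\varepsilon$ and variance at most $C/N_{\mathcal I}$. Since $N_{\mathcal I}\ge n$, these bounds and (9) prove the claim for $\hat\tau$.

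For $\tilde\tau$, we may assume $\delta\le1$. The sampling error in fold 3 has expected absolute value at most $CN_{\mathcal I}^{-1/2}\le C\delta$. The remaining error, averaged over $k$, is at most $C\max_s|\bar P\{\psi(M-\hat M)\}|$, with $\psi(k,x)=s_kt(x)$. By (6), its expectation is at most $Cb(M)^{1/2}$.

Alternatively, write $M-\hat M=z+R(1-\rho)$. The matrix $\psi$ has rank one, so $\|\psi\|_*\le C$. Lemma 3(a) then gives $|\bar P(\psi z)|\le C\lambda$ on $\mathcal G$. Together with (8) and Lemma 2, this bounds the same expectation by $Cb(\Theta)^{1/2}$. ∎

*Proof of Corollary 1.* After coarsening, the weight and the regression on a cube $B$ are

$$W^c(k,B)=\frac1{E\{1/W(k,X)\mid X\in B\}},\qquad M^c(k,B)=E\Bigl\{m_k(X)\frac{W^c(k,B)}{W(k,X)}\Bigm|X\in B\Bigr\}.$$

Each lies between the infimum and supremum of the original function on $B$, so Assumption 2 is preserved. For the nuisance function that satisfies its model, take the matrix of its values at the cube centers. This matrix lies in the relevant box and has rank at most $p+1$. It is within $Cd^{-\alpha/d_0}$ of $M^c$ or $\log W^c$, respectively. Thus $b\le(p+2)\delta^2+Cd^{-\alpha/d_0}$.

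Coarsening changes $\mu_{k\mid[K]}$ by $E[m_k(X)\{W^c/W(k,X)-1\}]$. The factor in braces has mean zero on each cube, so we may subtract from $m_k$ its value at the center. In either case the change is at most $Cd^{-\alpha/d_0}$. Apply Theorem 1, noting that $d\le CN$. ∎

### S4 Proof of Theorem 2

Since $b\ge\log N/n$, we have $n\to\infty$. By passing to subsequences, we may assume that $b=b(M)$ throughout or that $b=b(\Theta)$ throughout. Let $(T_k^o,V_k^o)$ be $(\hat\mu_{k\mid[K]},\hat V_k)$ with $\hat M$ replaced by $M$ in the first case, and with $\hat w$ replaced by $W$ in the second. Lemma 4 gives

$$\frac1K\sum_kE\bigl\{\sqrt n\,|\hat\mu_{k\mid[K]}-T_k^o|+n|\hat V_k-V_k^o|\bigr\}\le C(\sqrt n\,b+b^{1/2})\to0 .$$

By Markov's inequality, the expectations tend to zero uniformly outside a set of $o(K)$ trials. It suffices to show, for any sequence of pairs $k\ne k'$, that $V_k^o+V_{k'}^o$ is of exact order $1/n$ in probability and that

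$$\frac{T_{k'}^o-T_k^o-\tau_{(k,k')\mid[K]}}{(V_k^o+V_{k'}^o)^{1/2}}\to_dN(0,1).$$

Put $J_i=K\{I(D_i=k')-I(D_i=k)\}$.

In the first case, the numerator is

$$P_3\{J\hat w(Y-M)\}+(P_3-P)(m_{k'}-m_k).$$

The second term is $O_p(N^{-1/2})=o_p(n^{-1/2})$, because $K\to\infty$. Condition on everything except the outcomes of fold 3. With probability tending to one, the first term has order $n$ nonzero summands. They are independent, centered and bounded by $C/n$, with variances of exact order $n^{-2}$. Lyapunov's theorem applies. By Chebyshev's inequality, their sum of squares $V_k^o+V_{k'}^o$ is asymptotically equivalent to the conditional variance.

In the second case, condition on folds 0–2 and put $\phi=JW(Y-\hat M)$. The numerator is $(P_3-P)\phi+O_p(N^{-1/2})$. Here $|\phi|\le CK$, $|P\phi|\le C$, and $P\phi^2$ is of exact order $K$. The Lyapunov ratio is therefore $O(n^{-1/2})$. Also $P_3\phi^2/P\phi^2$ has mean one and variance $O(1/n)$, and $\operatorname{Var}(\phi)/P\phi^2\to1$. Since $V_k^o+V_{k'}^o=P_3\phi^2/N_0$, the claim follows. ∎

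### S5 Proofs of Theorem 3 and Proposition 1

**A family of priors.** Fix an integer $L\ge1$. Let $\ell_0,\dots,\ell_L$ be the Lagrange polynomials for the nodes $u_i=\frac12\cos(i\pi/L)$, and put $\eta=1/\sum_i|\ell_i(-1)|$. The signs of $\ell_i(-1)$ alternate. Interpolating the Chebyshev polynomial of degree $L$ at the points $2u_i$ shows that $1/\eta$ is its value at 2. Hence $\eta\ge4^{-L}$.

Let $U=u_i$ with probability $\eta|\ell_i(-1)|$, and put $\chi(u_i)=\operatorname{sign}\ell_i(-1)$. Lagrange's formula gives

$$E\{\chi(U)F(U)\}=\eta F(-1)\quad\text{for every polynomial $F$ of degree at most }L.\tag{10}$$

Form disjoint pairs of sites, each contained in $\mathcal I$ or in its complement. Call one site of each pair *active* and the other its *mirror*. Divide the pairs into $G$ groups. Give each of the first $S\le d-1$ strata mass $\omega/S$, and give stratum $d$ mass $1-\omega$.

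Draw independent copies $U_{rx}$ of $U$ and independent uniform signs $\sigma_r$, for $r\le G$ and $x\le S$. For a pair in group $r$ and a stratum $x\le S$, set

$$Ke_k(x)=1+U_{rx},\quad m_k(x)=\tfrac12\{1+\sigma_r\chi(U_{rx})\}\qquad\text{at the active site},$$

$$Ke_k(x)=1-U_{rx},\quad m_k(x)=\tfrac12\qquad\text{at the mirror}.$$

Everywhere else, set $Ke_k(x)=1$ and $m_k(x)=1/2$. Outcomes are Bernoulli.

Assumption 2 holds. Both models hold with dimension $p$ if $p\ge2G$. In that case the regressions are spanned by $1$ and the functions $\chi(U_{r\cdot})$, and the log ratios by the functions $\log(1\pm U_{r\cdot})$, all extended by zero beyond stratum $S$. Both models also hold if $p\ge S+1$, using the constant and the indicators of the first $S$ strata.

Since $\sum_{j\in\mathcal I}e_j(x)=|\mathcal I|/K$, the target covariate law is $f$. If $k$ is a mirror and $k'$ is active in group $r$, then

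$$\tau_{(k,k')\mid\mathcal I}=\tfrac12\sigma_r\,\omega H_r,\qquad H_r=\frac1S\sum_{x\le S}\chi(U_{rx}).\tag{11}$$

By (10), $EH_r=\eta$. Also $\operatorname{Var}H_r\le1/S$.

Let the *design* record each patient's stratum and the pair, or unpaired site, to which the patient belongs. Its law does not depend on the $U_{rx}$ or the $\sigma_r$.

**Lemma 5.** *Choose any set of pairs in group $r$. Suppose that the design places at most $L$ of their patients in each stratum $x\le S$. Then, given the design and after integrating out the $U_{rx}$, the law of the data from those pairs does not depend on $\sigma_r$.*

*Proof.* The likelihood factorizes over strata. Consider a stratum $x\le S$ with $j$ patients at active sites, having outcomes $y_1,\dots,y_j$, and $j'$ patients at mirrors. Its factor is a constant multiple of

$$E\Bigl[(1+U)^j(1-U)^{j'}\prod_{i\le j}\{1+\sigma_r\chi(U)(2y_i-1)\}\Bigr].$$

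If $j=0$, the sign does not appear. Otherwise, since $\chi^2=1$, the part that involves $\sigma_r$ is a multiple of $E\{\chi(U)(1+U)^j(1-U)^{j'}\}$. This is zero by (10), because $j+j'\le L$ and $j\ge1$. ∎

Suppose that the condition of Lemma 5 holds for the whole of group $r$ with probability at least $3/4$. Given the design, the other data are independent of that group's data and of $\sigma_r$. The laws of the full sample under $\sigma_r=\pm1$ are then within $1/4$ in total variation. So any estimator satisfies $\sigma_r\check\tau\le0$ with probability at least $3/8$.

If also $S\ge32/\eta^2$, Chebyshev's inequality gives $\Pr(H_r<\eta/2)\le1/8$. By (11), the Bayes risk for the pair $(k,k')$ then satisfies

$$E\bigl|\check\tau_{(k,k')\mid\mathcal I}-\tau_{(k,k')\mid\mathcal I}\bigr|\ge\omega\eta/16 .\tag{12}$$

*Proof of Theorem 3.* First take $e_k\equiv1/K$ and $m_k\equiv\frac12+s_k/(8\sqrt n)$, with independent uniform signs $s_k$. Changing $s_k$ moves each contrast involving $k$ by $1/(4\sqrt n)$. The Kullback–Leibler divergence between the two sample laws is at most $1/6$. The two-point bound, applied conditionally on the other signs, gives average Bayes risk at least $cn^{-1/2}$.

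For the second term, form as many pairs as possible. Their number $J$ is at least $K/4$, since $K\ge3$ and at most two sites are left over. For $G\le J$, make each group contain at most $\lceil J/G\rceil\le K/G$ pairs. Put

$$L=\lceil\sqrt{\log d}\,\rceil+1,\qquad\omega=\min\{1,e^{-L}GS/(2N)\}.$$

A patient falls in a given group and a given stratum $x\le S$ with probability at most $2\omega/(GS)$. The condition of Lemma 5 therefore fails for that group with probability at most

$$S\{2N\omega/(GS)\}^{L+1}\le d\,e^{-L(L+1)}<1/4 .$$

At least $1/16$ of the ordered treatment pairs consist of a mirror and an active site. If $S\ge32/\eta^2$, then (12) bounds the minimax risk below by

$$c\,e^{-CL}\min(1,GS/N).$$

If $S<32/\eta^2$, then $GS/N\le32\cdot16^L/n$, and the same bound follows from $cn^{-1/2}$.

It remains to choose $G$ and $S$. The choice $G=\min(\lfloor p/2\rfloor,J)$, $S=d-1$ gives $GS\ge pd/8$. The choice $G=J$, $S=p-1$ gives $GS\ge pK/8$. Both priors are supported on $\mathcal P_p$. Taking the largest of the three lower bounds completes the proof. ∎

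*Proof of Proposition 1.* Take $G=1$, $S=d-1$, $\omega=1$, and a fixed $L>1/\theta$. The prior is supported on $\mathcal P_2$. For any one or two pairs, the condition of Lemma 5 fails with probability at most

$$\pi_n=S(4n/S)^{L+1}=4n(4n/S)^L\to0 .$$

For (a), use the single pair $(k,k')$ and leave all other sites unpaired. Then (12) applies for large $n$.

For (b), form as many pairs as possible, and write $E_\pm$ for expectation given $\sigma_1=\pm1$. The term $n_jh_{kj}/N$ uses data from at most two pairs. It may also use unpaired sites, whose data do not depend on the prior. When the condition of Lemma 5 holds for those pairs, its conditional expectation given the design is the same under both signs.

Otherwise the term is at most $n_j'/N$, where $n_j'$ counts the patients in the pair, or unpaired site, containing $j$. This count is a function of the design, and $E(n_j')^2\le Cn^2$. By the Cauchy–Schwarz inequality and summation over $j$,

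$$|E_+\check\mu_k-E_-\check\mu_k|\le C\pi_n^{1/2}\quad\text{for every }k.$$

For a mirror $k$ and an active site $k'$, equation (11) gives $E_\pm\tau_{(k,k')\mid[K]}=\pm\eta/2$. The Bayes risk for that contrast is therefore at least $\eta/2-C\pi_n^{1/2}$. Such contrasts form at least $1/16$ of the table, which proves (b). ∎
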